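# Replacing Labels with Label Shift in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to minimize the *true risk* in multi-node learning under label shift. Current methods use unlabeled test data to estimate density ratios and treat importance weighting with the true ratios as the ideal. We show that this ideal can be beaten by an unbounded factor, because differences between the nodes' test label distributions can stand in for labels.

Consider $K$ nodes with $n\ge3$ unlabeled points each, $N$ labels per class, and a fixed number $m\le K/2$ of classes with separation $\gamma$. Suppose the unknown test label distributions have standard deviation at least $s$ in every direction of the simplex. For $\gamma,s,\varepsilon$ below a constant, excess risk $\varepsilon$ is attainable for all hypothesis classes of complexity $d$ if and only if, up to constants,

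$$N\gtrsim\frac1{\gamma^2\varepsilon^2},\qquad nK\gtrsim\frac1{\gamma^2\varepsilon^2},\qquad N+K\min\{ns^2,\gamma^2n^2s^4\}\gtrsim\frac{d}{\min\{\varepsilon,\gamma\}^2}.$$

The number of labels therefore need not depend on $d$. The learner needs no ratios, no pre-trained predictor, and no anchor assumption. Our upper bound holds for arbitrary label counts and test label distributions, and it is governed by one eigenvalue of an explicit matrix.

## 1 Introduction

In distributed learning, label frequencies differ between nodes and change between training and deployment. The *label shift* model captures both effects by keeping the class-conditional feature distributions fixed (Saerens et al., 2002; Lipton et al., 2018). Z. Wu et al. (2025) study its multi-node form. Each node holds labeled training data and unlabeled test data, and the goal is one model with small overall test risk.

Their solution trains an entropy-regularized predictor, uses it to estimate test-to-train ratios, and runs importance weighted empirical risk minimization (IW-ERM). IW-ERM with the true ratios is reported as an upper bound on performance. This leaves a basic question open: what is the smallest risk that these data allow?

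The answer can be far below that of importance weighting. Ratio estimation extracts $m$ numbers from each test set and discards the rest. Yet the test distributions are different mixtures of the same $m$ components, so together they reveal the linear span of those components. Labels are needed only to locate each class inside this span, which is a low-dimensional task.

Two obstacles arise. With far fewer than $d$ labels, supervised training cannot be relied on to produce the predictor that ratio estimators require. With a few points per node, no single node's distribution can be estimated. We propose Node Weighted-ERM (NW-ERM), which overcomes both. The contributions are:

- We prove a risk bound for NW-ERM in terms of an *effective sample size* $\lambda$, for any bounded loss and any configuration of nodes. Once $\lambda\gtrsim d/\gamma^2$, the ratio estimation error does not depend on $d$ (Theorem 5.1).
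- We show that the dependence on $\lambda$ is optimal. For $K\le d$, this holds at every configuration whose average test label probabilities are bounded below (Theorem 5.2). For many small nodes, we identify the price of not knowing their label distributions (Theorem 5.3).
- We determine the minimax risk with no logarithmic gap, including a threshold below which learning can be impossible (Theorem 5.4).

## 2 Importance Weighted-ERM and learning from unlabeled sets

**Importance Weighted-ERM.** IW-ERM reweights the labeled sample to match the test distribution (Shimodaira, 2000). Under label shift, the weights are estimated from a confusion matrix (Lipton et al., 2018; Azizzadenesheli et al., 2019) or by maximum likelihood (Garg et al., 2020; Z. Wu et al., 2025). These methods start from an informative predictor and fit the final model to labeled data alone.

**Learning from unlabeled sets.** Unlabeled sets with *known* label proportions can be combined linearly to train a classifier (Quadrianto et al., 2009; Lu et al., 2019; Scott & Zhang, 2020). Lu et al. (2022) use known proportions in federated learning. Unknown proportions are not identifiable from unlabeled data alone, so earlier guarantees assume irreducibility or anchor regions belonging to a single class (Katz-Samuels et al., 2019; Roberts et al., 2022). We replace these assumptions by a few labels and determine the optimal trade-off.

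**Table 1:** Labels per class for excess risk $\varepsilon$, given enough unlabeled data from nodes whose label distributions span $\mathbb R^m$.

| Approach | Test label distributions | Condition on classes | Labels |
|---|---|---|---|
| IW-ERM with true ratios | known | none | $d/\varepsilon^2$ |
| Unlabeled sets | known | none | none |
| Latent label shift | unknown | anchors | none, up to renaming classes |
| NW-ERM | unknown | separation $\gamma$ | $1/(\gamma\varepsilon)^2$ |

## 3 Node weighting: unlabeled data as supervision

We first describe the idea informally for two classes with feature distributions $P_1,P_2$. Suppose two nodes observe different mixtures $Q_1,Q_2$ of them. Then $P_y=\alpha_yQ_1+(1-\alpha_y)Q_2$ for real numbers $\alpha_1,\alpha_2$. Given a test function $f$ whose mean differs between the classes, labeled data determine $\alpha_y$ by matching the mean of $f$. Such an $f$ can be found without labels, since its mean also differs between the nodes.

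With many small nodes, we would like to weight each node by the deviation of its class proportion from the average. If these deviations have size $s$, the weighted test data are worth about $Kns^2$ labels.

The deviations are unknown, so each node computes its weight from one part of its sample and applies it to another part. The weight has signal $\gamma s$ and noise $n^{-1/2}$, and it retains a fraction $\min\{1,\gamma^2ns^2\}$ of the information. This suggests the expression in the abstract.

## 4 NW-ERM for multi-node environments

Let $P_1,\dots,P_m$ be the class-conditional distributions, with $m\ge2$. Write $P_v=\sum_yv_yP_y$ for $v\in\mathbb R^m$. Node $k\in[K]$ has an unknown test label distribution $q_k$ and observes $n$ unlabeled i.i.d. points from $Q_k=P_{q_k}$. Define

$$\bar q=\frac1K\sum_kq_k,\qquad\Sigma=\frac1K\sum_k(q_k-\bar q)(q_k-\bar q)^\top .$$

We condition on the training labels. Across all nodes there are then $N_y\ge2$ i.i.d. points from $P_y$, and we set $N=\min_yN_y$. All samples are independent.

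For a loss $\ell$ with values in $[0,1]$ and a hypothesis class $\mathcal H$, the overall true risk and the excess risk are

$$R(h)=\sum_y\bar q_y\,P_y\ell(h(\cdot),y),\qquad\mathcal E(h)=R(h)-\inf_{\mathcal H}R,$$

where $\mu f=\int f\,d\mu$. This is the objective of Z. Wu et al. (2025) divided by $K$. Their ratios are $K\bar q_y/p_k^{\rm tr}(y)$, so ratio estimation amounts to estimating $\bar q$.

Let $\mathcal F$ be a class of $[0,1]$-valued functions containing every $\ell(h(\cdot),y)$. We take $\mathcal H$ and $\mathcal F$ countable to avoid measurability questions. For a signed measure $\mu$ and tests $f=(f_1,\dots,f_m)$, put

$$\|\mu\|_{\mathcal F}=\sup_{g\in\mathcal F}|\mu g|,\qquad|\mu|_f=\max_i|\mu f_i|.$$

We write $\|\cdot\|$ for Euclidean and operator norms, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. Constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $m$ unless stated otherwise.

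Split each labeled class into two nearly equal halves, with empirical measures $\hat P_y,\hat P_y'$. Split each test set into three parts of size $n_0=\lfloor n/3\rfloor$, with empirical measures $\hat Q_k,\hat Q_k',\hat Q_k''$.

A *weighting* is a triple $\theta=(a,a_0,\phi)$. Here $a\in\mathbb R^m$, $a_0\in\mathbb R$, and $\phi=\sum_ju_jg_j$ is a formal finite combination of distinct members of $\mathcal F$, with $|\phi|=\sum_j|u_j|$. Define

$$w_k(\theta)=a_0+\hat Q_k'\phi,\qquad\hat T_\theta=\sum_ya_y\hat P_y+\sum_kw_k(\theta)\hat Q_k,$$

$$\operatorname{pen}(\theta)=C_0\sqrt{d_\delta}\left(\sum_y\frac{|a_y|}{\sqrt{N_y}}+\frac{\|w(\theta)\|}{\sqrt n}+\frac{\sqrt{K+d_\delta}}{n}|\phi|\right).$$

In the penalty, $d_\delta=d+\log(e/\delta)$, where $\delta\in(0,1)$ is the failure probability and $d$ comes from Assumption 5.1. The map $\theta\mapsto\hat T_\theta$ is linear, and $\operatorname{pen}$ is a seminorm.

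**Algorithm 1: NW-ERM**

1. **Phase 1: Test selection.** Find $f_1,\dots,f_m\in\mathcal F$ such that
$$\|\hat T_\theta\|_{\mathcal F}\le2m|\hat T_\theta|_f+(2m+1)\operatorname{pen}(\theta)\quad\text{for all }\theta.\tag{1}$$
If there are none, use fixed arbitrary tests.
2. **Phase 2: Ratio estimation.** Let $\hat q$ minimize $\big|\sum_yp_y\hat P_y'-\frac1K\sum_k\hat Q_k''\big|_f$ over probability vectors $p$.
3. **Phase 3: Node weighting.** For each $y$, let $\hat\theta_y$ minimize $|\hat T_\theta-\hat P_y'|_f+\operatorname{pen}(\theta)$.
4. **Phase 4: Training.** Return $\hat h\in\mathcal H$ minimizing $\sum_y\hat q_y\hat T_{\hat\theta_y}\ell(h(\cdot),y)$.

The last two minimizations may have additive error $N^{-1/2}$. Condition (1) involves only observed quantities. It certifies that $m$ tests detect whatever the whole class $\mathcal F$ can detect.

## 5 Risk bounds and minimax rates

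**Assumption 5.1 (Complexity).** There is $d\ge1$ such that, for all finite sequences of points $x_i$ and reals $c_i$,

$$\mathbb E\sup_{g\in\mathcal F}\Big|\sum_i\sigma_ic_ig(x_i)\Big|\le\sqrt d\,\Big(\sum_ic_i^2\Big)^{1/2},$$

where the $\sigma_i$ are independent uniform signs.

**Assumption 5.2 (Separation).** There is $\gamma\in(0,1]$ such that $\|P_v\|_{\mathcal F}\ge\gamma\|v\|$ for all $v\perp\mathbf 1$.

By Dudley's entropy bound, the first assumption holds with $d$ of the order of the VC dimension or pseudo-dimension. For the 0–1 loss, the second holds whenever some $h\in\mathcal H$ has a confusion matrix with smallest singular value at least $\sqrt m\gamma$. The learner is not given that $h$.

Define

$$J=\operatorname{diag}(N_y)+nK\bar q\bar q^\top+K\gamma^2n^2\Sigma^2(I+\gamma^2n\Sigma)^{-1},\qquad\lambda=\lambda_{\min}(J).$$

We call $\lambda$ the effective sample size. The three terms of $J$ come from the labels, the pooled test data, and the differences between nodes.

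**Theorem 5.1 (Ratio Estimation and Risk Bound).** *There are constants $C_0,C$ for which the following holds. Under Assumptions 5.1–5.2, suppose $n\ge3$ and $\lambda\ge Cd_\delta/\gamma^2$. Let $\beta=\sqrt{\log(e/\delta)}\,\big(N^{-1/2}+(nK)^{-1/2}\big)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|\hat q-\bar q\|\lesssim\frac\beta\gamma,\qquad\mathcal E(\hat h)\lesssim\sqrt{\frac{d_\delta}\lambda}+\frac\beta\gamma .$$

*Proof.* See Appendix B. The held-out labels are used only to estimate the means of $m$ fixed tests, which is why $\beta$ is free of $d$. ∎

If an independent predictor with a well-conditioned confusion matrix is available, its coordinates can serve as the tests, and $\phi$ can be restricted to their span. Phases 2 and 3 then need only one exchange of $O(m^2)$ numbers per node. The theorem still holds, with constants that also depend on the conditioning (Appendix B).

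Our lower bounds use the 0–1 loss and $\mathcal F=\{\mathbb 1[h(\cdot)\ne y]\}$. They apply to centralized, randomized learners that may output any classifier. Call $\mathcal H$ *rich* if it realizes every labeling of some $2D+m$ points, where $D\ge1$ and Assumption 5.1 holds with $d\lesssim D$. With $d$ of the order of their dimension, all binary classes of finite VC dimension at least 4 are rich. So are linear classifiers in dimension at least $m+2$.

**Theorem 5.2 (Lower Bound for Known Label Distributions).** *Let $\mathcal H$ be rich, $\gamma\le1/16$, and $n\ge0$. Fix any $q_1,\dots,q_K$ with $\min_y\bar q_y\ge\kappa>0$. Set*

$$J^\circ=\operatorname{diag}(N_y)+n\sum_kq_kq_k^\top,\qquad\lambda^\circ=\lambda_{\min}(J^\circ).$$

*For every learner, even one given all the $q_k$, there are class-conditionals satisfying Assumption 5.2 for which, with probability at least $1/7$,*

$$\mathcal E\ge c(m,\kappa)\min\{1,\sqrt{d/\lambda^\circ}\}.$$

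Since $J\succeq J^\circ-(K/\gamma^2)I$, we have $\lambda\asymp\lambda^\circ$ in the range of Theorem 5.1 whenever $K\le d$. The complexity term is then optimal at every such configuration.

The case $n=0$ covers learners that ignore the test features. It shows that IW-ERM with the true ratios has worst-case excess risk of order at least $\min\{1,\sqrt{d/N}\}$.

With many small nodes, $\lambda$ can be much smaller than $\lambda^\circ$. The next result shows that this loss is unavoidable.

**Theorem 5.3 (Lower Bound for Unknown Label Distributions).** *Let $\mathcal H$ be rich, $\gamma\le1/16$, $n\ge1$, and $K\ge2m$. Let $\Sigma\succeq0$ satisfy $\Sigma\mathbf 1=0$ and $\|\Sigma\|\le1/(8m^3)$. For every learner there is an instance satisfying Assumption 5.2, with uniform $\bar q$ and covariance $\Sigma$, for which, with probability at least $1/7$,*

$$\mathcal E\gtrsim\min\{\gamma,\sqrt{d/\lambda}\}.$$

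*Proofs.* See Appendix C. ∎

Now consider all instances with $N_y=N$ for every $y$, separation $\gamma$, and $\Sigma\succeq s^2\Pi$. Let $\mathfrak R$ be the infimum of those $\varepsilon$ for which some learner guarantees $\mathcal E\le\varepsilon$ with probability $9/10$ on all of them. Set

$$\lambda_*=N+K\min\{ns^2,\gamma^2n^2s^4\}.$$

**Theorem 5.4 (Minimax Risk).** *Let $n\ge3$, $K\ge2m$, and $\gamma,s\le m^{-3/2}/16$.*

*(a) For every rich class, if $\lambda_*\ge Cd/\gamma^2$, then*

$$\mathfrak R\asymp\min\left\{1,\ \sqrt{\frac d{\lambda_*}}+\frac1{\gamma\sqrt N}+\frac1{\gamma\sqrt{nK}}\right\}.$$

*(b) For every $D\ge1$, there is a rich class with $d\asymp D$ such that $\mathfrak R\ge1/8$ whenever $\lambda_*\le cd/\gamma^2$.*

*Proof.* See Appendix D, which also derives the conditions in the abstract. ∎

For example, fix $\gamma,s>0$ and take $N=d$, $n=3$, and $K=d^2$. IW-ERM with the true ratios has constant worst-case excess risk, while NW-ERM attains $O(d^{-1/2})$.

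## 6 Conclusions and Limitations

Label shift between nodes is a source of supervision. When the test label distributions vary in all directions, unlabeled data can pay the entire cost of model complexity, even with three points per node.

Our constants depend on the number of classes, and we have not optimized this dependence. We claim no computational or communication efficiency for Phase 1. For $K\gg d$, our lower bound concerns the hardest configuration with a given covariance, and particular configurations may be easier. The analysis assumes exact label shift, and we report no experiments.

# Appendix

Appendix A discusses related work. Appendix B proves the upper bound, Appendix C proves the two lower bounds, and Appendix D proves the minimax theorem.

## A Related work

**Minimax theory for label shift.** Maity et al. (2022) treat nonparametric binary classification with one target domain. Chatterji et al. (2022) show that, with labeled data alone, the minority class sets the rate. The case $n=0$ of Theorem 5.2 is an analogue of their result. Liu & Guo (2026) analyze importance weighted regression under target shift. These works do not consider variation among many unlabeled test sets.

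**Unknown proportions and few labels.** Y. Wu et al. (2023) learn binary classifiers from unlabeled sets without exact priors. Dan et al. (2018) use a few labels to name the components of an identifiable mixture. Our components need not be identifiable without labels.

**Two views.** Using one view to supervise another, and thereby saving labels, goes back to Blum & Mitchell (1998) and Ando & Zhang (2007). Tosh et al. (2021) apply the idea to two halves of a document. We use it to define node weights. The form $t^2/(t+K)$ underlying $J$ is familiar from singular subspace estimation (Cai & Zhang, 2018).

**Tools.** Phase 3 is a minimum distance estimator in the spirit of Yatracos (1985). Lemma B.1 is the barycentric spanner of Awerbuch & Kleinberg (2008). The lower bounds use the methods of Assouad and Le Cam and a second-moment calculation for mixtures (see Tsybakov, 2009).

## B Proof of Theorem 5.1

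Let $T_\theta=\sum_ya_yP_y+\sum_kw_k(\theta)Q_k$. Thus $T_\theta=P_v$ with $v=a+\sum_kw_k(\theta)q_k$.

*Proof.* By Lemmas B.3 and B.4, with probability at least $1-\delta/2$:

- $\|\hat T_\theta-T_\theta\|_{\mathcal F}\le\operatorname{pen}(\theta)$ for all $\theta$;
- for every $v$, there is $\theta_v$ with $T_{\theta_v}=P_v$ and $\operatorname{pen}(\theta_v)\le r\|v\|$, where $r\lesssim\sqrt{d_\delta/\lambda}$.

For the tests $f^\star$ of Lemma B.1,

$$\|\hat T_\theta\|_{\mathcal F}\le2m|T_\theta|_{f^\star}+\operatorname{pen}(\theta)\le2m|\hat T_\theta|_{f^\star}+(2m+1)\operatorname{pen}(\theta).$$

Hence Phase 1 finds tests $f$ satisfying (1). They are independent of all $\hat P_y'$ and $\hat Q_k''$. By Hoeffding's inequality, outside a further event of probability $\delta/2$,

$$\max_y|\hat P_y'-P_y|_f+\Big|\frac1K\sum_k\hat Q_k''-P_{\bar q}\Big|_f\lesssim\beta.\tag{2}$$

Let $v=\hat q-\bar q$. Comparing $\hat q$ with $\bar q$ in Phase 2 and using (2) gives $|P_v|_f\lesssim\beta$. Applying (1) to $\theta_v$ gives

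$$\gamma\|v\|\le\|P_v\|_{\mathcal F}\le2m|P_v|_f+(4m+2)r\|v\|.$$

For large $C$ we have $(4m+2)r\le\gamma/2$. Therefore $\|\hat q-\bar q\|\lesssim\beta/\gamma$.

Let $e_y$ denote the $y$-th basis vector. The Phase 3 objective is $O(r+\beta)$ at $\theta_{e_y}$, and hence also at $\hat\theta_y$. So $\theta=\hat\theta_y-\theta_{e_y}$ satisfies $|\hat T_\theta|_f+\operatorname{pen}(\theta)\lesssim r+\beta$. By (1),

$$\|\hat T_{\hat\theta_y}-P_y\|_{\mathcal F}\le\|\hat T_\theta\|_{\mathcal F}+r\lesssim r+\beta.$$

Uniformly over $\mathcal H$, the Phase 4 objective differs from $R$ by at most

$$\max_y\|\hat T_{\hat\theta_y}-P_y\|_{\mathcal F}+\|\hat q-\bar q\|_1\lesssim r+\beta/\gamma.$$

The risk bound follows. ∎

Suppose instead that a given predictor $f$ has a confusion matrix with smallest singular value $\gamma_0>0$. Add its coordinates to $\mathcal F$. Then $\|P_v\|_{\mathcal F}\le(m/\gamma_0)|P_v|_f$ for all $v$, so the argument applies with $f^\star=f$ and with $m/\gamma_0$ in place of $2m$.

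**Lemma B.1 (Spanner).** *There are $f_1^\star,\dots,f_m^\star\in\mathcal F$ with $\|P_v\|_{\mathcal F}\le2m|P_v|_{f^\star}$ for all $v$.*

*Proof.* The bounded set $\{(P_yg)_y:g\in\mathcal F\}$ spans a space of dimension at most $m$. Choose from this set a basis whose absolute determinant is at least half the supremum. By Cramer's rule, every element of the set has coefficients at most 2 in absolute value in this basis. Repeat tests if necessary to obtain $m$ of them. ∎

Define the seminorm $Z(w)=\|\sum_kw_k(\hat Q_k-Q_k)\|_{\mathcal F}$ on $\mathbb R^K$, and define $Z'$ likewise using $\hat Q_k'$. For a bounded set $S\subset\mathbb R^K$, let

$$\operatorname{rad}(S)=\sup_{w\in S}\|w\|,\qquad\omega(S)=\mathbb E\sup_{w\in S}|\langle\xi,w\rangle|,$$

where $\xi$ is standard Gaussian.

**Lemma B.2 (Uniform Bound).** *For fixed $S$ and $t\ge d$, with probability at least $1-e^{-t}$,*

$$\sup_{w\in S}Z(w)\lesssim\frac{\sqrt t\operatorname{rad}(S)+\omega(S)}{\sqrt n}.$$

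*The same holds for $Z'$.*

*Proof.* Symmetrization and Assumption 5.1 give $\mathbb EZ(w)\le2\sqrt{d/n_0}\,\|w\|$. McDiarmid's inequality then gives

$$\Pr\big[Z(w)>(2\sqrt d+x)\|w\|/\sqrt{n_0}\big]\le e^{-2x^2}.\tag{3}$$

Talagrand's majorizing measure theorem (Vershynin, 2018, Theorem 8.6.1) provides sets $S_j\subseteq S$ with $|S_j|\le2^{2^j}$ and

$$\sup_{w\in S}\sum_{j\ge0}2^{j/2}\operatorname{dist}(w,S_j)\lesssim\omega(S).$$

Let $j_0$ be least with $2^{j_0}\ge t$. Apply (3) with $x=2\cdot2^{j/2}$ to the vectors in $S_{j_0}$ when $j=j_0$, and to those in $S_j-S_{j-1}$ when $j>j_0$. The total failure probability is at most $\sum_{j\ge j_0}4^{2^j}e^{-8\cdot2^j}\le e^{-t}$.

Otherwise, each vector $z$ at level $j$ satisfies $Z(z)\le4\cdot2^{j/2}\|z\|/\sqrt{n_0}$. Let $\pi_jw$ be a point of $S_j$ nearest to $w$. The claim follows by applying the continuous seminorm $Z$ to

$$w=\pi_{j_0}w+\sum_{j>j_0}(\pi_jw-\pi_{j-1}w).\qquad∎$$

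Let $\mathcal V=\{(q_k^\top v)_k:v\in\mathbb R^m\}$, and let $\zeta(\phi)=((\hat Q_k'-Q_k)\phi)_k\in\mathbb R^K$.

**Lemma B.3 (Validity of the Penalty).** *For large enough $C_0$, with probability at least $1-\delta/2$:*

1. *$Z(w)+Z'(w)\lesssim\sqrt{d_\delta/n}\,\|w\|$ for all $w\in\mathcal V$;*
2. *$\|\zeta(g)\|\lesssim\sqrt{(K+d_\delta)/n}$ for all $g\in\mathcal F$;*
3. *$\|\hat T_\theta-T_\theta\|_{\mathcal F}\le\operatorname{pen}(\theta)$ for all $\theta$.*

*Proof.* We intersect $m+5$ events, each with failure probability at most $\delta/(2m+10)$.

Part 1 is Lemma B.2 on the unit ball of $\mathcal V$, whose dimension is at most $m$. Part 2 is Lemma B.2 for $Z'$ on the unit ball of $\mathbb R^K$, because $\|\zeta(g)\|\le\sup_{\|w\|\le1}Z'(w)$.

For part 3, let $S=\{\zeta(g):g\in\mathcal F\}$. Its width $\omega(S)=\mathbb E_\xi Z'(\xi)$ has expectation at most $2\sqrt{dK/n_0}$. Changing one sample point changes it by at most $1/n_0$. McDiarmid's inequality gives $\omega(S)\lesssim\sqrt{d_\delta K/n}$.

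The set $S$ is independent of $Z$. Conditionally on $S$, Lemma B.2 and part 2 give

$$\sup_{g\in\mathcal F}Z(\zeta(g))\lesssim\frac{\sqrt{d_\delta(K+d_\delta)}}n.$$

Write $w(\theta)=w^0+\zeta(\phi)$, where $w^0=(a_0+Q_k\phi)_k\in\mathcal V$. By part 2, $\|w^0\|\lesssim\|w(\theta)\|+|\phi|\sqrt{(K+d_\delta)/n}$. Part 1 and the last display yield

$$Z(w(\theta))\lesssim\sqrt{d_\delta}\left(\frac{\|w(\theta)\|}{\sqrt n}+\frac{\sqrt{K+d_\delta}}n|\phi|\right).$$

Finally, the argument for (3) gives $\|\hat P_y-P_y\|_{\mathcal F}\lesssim\sqrt{d_\delta/N_y}$ for each $y$. ∎

**Lemma B.4 (Representation).** *On the event of Lemma B.3, if $\lambda\ge Cd_\delta/\gamma^2$, then every $v\in\mathbb R^m$ has a weighting $\theta_v$ with $T_{\theta_v}=P_v$ and $\operatorname{pen}(\theta_v)\lesssim\sqrt{d_\delta/\lambda}\,\|v\|$.*

*Proof.* By Lemma B.1 and Assumption 5.2, the map $x\mapsto(P_xf_i^\star)_i$ on $\mathbf 1^\perp$ has smallest singular value at least $\gamma/(2m)$. Its adjoint therefore has a right inverse of norm at most $2m/\gamma$. This gives a linear map $z\mapsto\phi_z\in\operatorname{span}(f_i^\star)$ on $\mathbb R^m$ such that

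$$|\phi_z|\lesssim\|z\|/\gamma,\qquad P_x\phi_z=x^\top z\quad\text{for }x\perp\mathbf 1.$$

Let $A$ be the matrix with rows $\sqrt n(q_k-\bar q)^\top$, and set $U=A^\top A=nK\Sigma$. Define the matrix $W$ by $Wz=\sqrt n\,\zeta(\phi_z)$. We have $Ax\in\mathcal V$ and $z^\top W^\top Ax\le\sqrt n\,|\phi_z|\,Z'(Ax)$. So Lemma B.3 gives

$$\|W\|^2\lesssim\frac{K+d_\delta}{\gamma^2},\qquad\|W^\top Ax\|^2\le\frac\tau8x^\top Ux,\tag{4}$$

where $\tau=C_1d_\delta/\gamma^2$ for a constant $C_1\ge1$. Set $\nu=K/\gamma^2+\tau$ and $B=U+A^\top W$.

Let $\Gamma$ be the projection that centers a vector in $\mathbb R^K$. Given $a,z\in\mathbb R^m$ and $\alpha\in\mathbb R$, take $\phi=n\phi_z$ and choose $a_0$ so that

$$w(\theta)=\frac\alpha K\mathbf 1+\sqrt n\,\Gamma(A+W)z.$$

Since $A^\top\mathbf 1=0$, this weighting satisfies

$$T_\theta=P_{a+\alpha\bar q+Bz},\qquad\operatorname{pen}(\theta)^2\lesssim d_\delta\left(\sum_y\frac{a_y^2}{N_y}+\frac{\alpha^2}{nK}+z^\top(U+\nu I)z\right).\tag{5}$$

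Consider

$$G=\operatorname{diag}(N_y)+nK\bar q\bar q^\top+B(U+\nu I)^{-1}B^\top.$$

Write $\psi_b(t)=t^2/(t+b)$, so that the last term of $J$ is $\psi_{K/\gamma^2}(U)$. For $t\ge0$,

$$t\le\psi_\nu(t)+\nu,\qquad\psi_\nu(t)\ge\tfrac12\psi_{K/\gamma^2}(t)-\tau.$$

The second inequality follows by treating $t\ge\tau$ and $t<\tau$ separately. Using (4) and $\|p+p'\|^2\ge\frac12\|p\|^2-\|p'\|^2$, we obtain

$$\begin{aligned}
\|(U+\nu I)^{-1/2}B^\top x\|^2
&\ge\tfrac12x^\top\psi_\nu(U)x-\tfrac{\tau}{8\nu}x^\top Ux\\
&\ge\tfrac38x^\top\psi_\nu(U)x-\tfrac\tau8\|x\|^2\\
&\ge\tfrac3{16}x^\top\psi_{K/\gamma^2}(U)x-\tfrac\tau2\|x\|^2.
\end{aligned}$$

Thus $G\succeq\frac3{16}J-\frac\tau2I\succeq\frac\lambda8I$ once $\lambda\ge8\tau$.

Given $v$, set $x=G^{-1}v$ and choose

$$a=\operatorname{diag}(N_y)x,\qquad\alpha=nK\bar q^\top x,\qquad z=(U+\nu I)^{-1}B^\top x.$$

Then $a+\alpha\bar q+Bz=v$, and the bracket in (5) equals $v^\top G^{-1}v\le8\|v\|^2/\lambda$. ∎

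## C Proofs of Theorems 5.2 and 5.3

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Hellinger distance $H$ is a metric that dominates total variation. Its square is jointly convex, is subadditive over products, and is at most $\int(dP-dP')^2/dP$. Constants in this appendix may depend on $\kappa$. For uniform $\bar q$ we take $\kappa=1/m$.

**Hard instances.** Name the shattered points $o_1,\dots,o_m$ and $x_{i,\pm}$ for $i\in[D]$. Let $b_y=\kappa/(2\bar q_y)\in[\kappa/2,1/2]$. For a unit vector $v$, a number $0\le\epsilon\le\kappa/4$, and $\sigma\in\{\pm1\}^D$, define

$$P_y^\sigma(x_{i,\pm})=\frac{b_y\pm\epsilon\sigma_iv_y}{2D},\qquad P_y^\sigma(o_j)=\frac{1-b_y-4\gamma}m+4\gamma\,\mathbb 1[j=y].\tag{6}$$

For $u\perp\mathbf 1$, the vector $(P_u^\sigma(o_j))_j$ is $4\gamma u$ plus a multiple of $\mathbf 1$. Its $\ell_1$ norm is therefore at least $4\gamma\|u\|$. On the support, $\mathcal F$ contains all indicator functions, so $\|P_u^\sigma\|_{\mathcal F}\ge2\gamma\|u\|$.

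Each $P_y^\sigma$ gives mass $\gtrsim1$ to each $o_j$ and mass $\gtrsim1/D$ to each $x_{i,\pm}$. Call $\sigma,\sigma'$ *neighbors* if they differ in one coordinate. For neighbors and any probability vector $p$,

$$H^2(P_p^\sigma,P_p^{\sigma'})\lesssim\frac{\epsilon^2}D(p^\top v)^2.\tag{7}$$

*Proof of Theorem 5.2.* Choose $v$ by Lemma C.2 with $M=J^\circ$. Summing (7) over all observations shows that neighboring data laws satisfy

$$H^2\lesssim\epsilon^2v^\top J^\circ v/D\lesssim\epsilon^2\lambda^\circ/D.$$

Apply Lemma C.1 with $\epsilon=c\min\{1,\sqrt{D/\lambda^\circ}\}$. ∎

**Paired nodes.** Write $\Sigma=\sum_{j<m}s_j^2u_ju_j^\top$, with orthonormal $u_j\perp\mathbf 1$. Let

$$L=\Big\lfloor\frac K{2m-2}\Big\rfloor,\qquad r_j=s_j\sqrt{\frac K{2L}}\le\sqrt{2m}\,s_j\le\frac1{2m}.$$

For each $j$, create $L$ pairs of nodes with label distributions $\bar q\pm r_ju_j$. Give all remaining nodes $\bar q$. This is valid whenever $\min_y\bar q_y\ge1/(2m)$, and the mean and covariance are exactly $\bar q$ and $\Sigma$. Swapping nodes within a pair changes neither of these, nor the risk.

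*Proof of Theorem 5.3.* Use paired nodes with uniform $\bar q$, and swap each pair independently with probability $1/2$. Choose $v$ by Lemma C.2 with $M=J$. For $\epsilon\le\gamma$, inequality (7) and Lemma C.3 show that neighboring data laws satisfy

$$\begin{aligned}
H^2&\lesssim\frac{\epsilon^2}D\Big(\sum_yN_yv_y^2+nK(\bar q^\top v)^2+K\sum_j\min\{ns_j^2,\gamma^2n^2s_j^4\}(u_j^\top v)^2\Big)\\
&\lesssim\frac{\epsilon^2}Dv^\top Jv\lesssim\frac{\epsilon^2\lambda}D.
\end{aligned}$$

Apply Lemma C.1 with $\epsilon=c\min\{\gamma,\sqrt{D/\lambda}\}$. The failure probability is an average over swaps, so the bound holds for some fixed choice of swaps. ∎

Let $\operatorname{gap}(v)=\max_y\bar q_yv_y-\min_y\bar q_yv_y$.

**Lemma C.1 (Reduction).** *If neighboring data laws satisfy $H\le1/2$, then for every learner some $\sigma$ gives $\mathcal E\ge\epsilon\operatorname{gap}(v)/32$ with probability at least $1/7$.*

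*Proof.* The class contains the Bayes rule on the support, so the excess risk is a sum of nonnegative pointwise costs. Put $t_y=\bar q_yv_y$. Predicting $y$ at $x_{i,+}$ costs $\epsilon(\max t-t_y)/(2D)$ if $\sigma_i=1$, and $\epsilon(t_y-\min t)/(2D)$ if $\sigma_i=-1$.

Let $\hat\sigma_i$ be the sign for which the learner's prediction is cheaper. Each wrong sign costs at least $\epsilon\operatorname{gap}(v)/(4D)$. For uniform $\sigma$, each sign is wrong with probability at least $1/4$, since neighboring laws are within total variation $1/2$. Hence at least $D/8$ signs are wrong with probability at least $1/7$. ∎

**Lemma C.2 (Choice of Direction).** *If $\operatorname{diag}(N_y)+nK\bar q\bar q^\top\preceq M\preceq J^\circ$, then some unit vector $v$ has $\operatorname{gap}(v)\ge\kappa/(2\sqrt m)$ and $v^\top Mv\lesssim\lambda_{\min}(M)$.*

*Proof.* Take a unit eigenvector $v$ for $\lambda_{\min}(M)$. If its gap is large enough, we are done. Otherwise, since $\max_y|\bar q_yv_y|\ge\kappa/\sqrt m$, all $\bar q_yv_y$ have the same sign. Then $|\bar q^\top v|\ge\kappa/\sqrt m$, and so $\lambda_{\min}(M)\gtrsim N+nK$.

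In that case use $e_y$ for a class with $N_y=N$. Its gap is at least $\kappa$, and $e_y^\top Me_y\le N+nK$. ∎

**Lemma C.3 (Hidden Pair).** *Let $\bar q$ be uniform, $\epsilon\le\gamma$, and $r\le1/(2m)$, and let $u\perp\mathbf 1$ be a unit vector. Suppose two nodes receive $\bar q\pm ru$ in uniformly random order. For neighbors $\sigma,\sigma'$, the laws of their $2n$ observations satisfy*

$$H^2\lesssim\frac{\epsilon^2}D\Big(n(\bar q^\top v)^2+\min\{nr^2,\gamma^2n^2r^4\}(u^\top v)^2\Big).$$

*Proof.* Put $Q=P_{\bar q}^\sigma$ and $\Delta=rP_u^\sigma$, and use primes for $\sigma'$. The law of the pair is

$$\mathbb M(Q,\Delta)=\frac12\sum_{\xi=\pm1}(Q+\xi\Delta)^{\otimes n}\otimes(Q-\xi\Delta)^{\otimes n}.$$

All $b_y$ equal $1/2$, so (6) gives $|\Delta|,|\Delta'|\le\rho Q'$ pointwise, with $\rho=C_2\gamma r$.

If $n\rho^2\ge1/4$, then $nr^2\lesssim\gamma^2n^2r^4$, and the claim follows from convexity and (7).

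Assume $n\rho^2<1/4$. Then $Q'\pm\Delta$ are probability measures. Convexity and the calculation behind (7) give

$$H^2(\mathbb M(Q,\Delta),\mathbb M(Q',\Delta))\lesssim n\epsilon^2(\bar q^\top v)^2/D.$$

It remains to replace $\Delta$ by $\Delta'$. Let $g=d\Delta/dQ'$ and $g'=d\Delta'/dQ'$. Let $\eta_i=1$ for $i\le n$ and $\eta_i=-1$ otherwise. The density of $\mathbb M(Q',\Delta)$ with respect to $Q'^{\otimes2n}$ is

$$\Lambda_g=\frac12\sum_{\xi=\pm1}\prod_{i=1}^{2n}(1+\xi\eta_ig(X_i))=\sum_{|S|\text{ even}}\prod_{i\in S}\eta_ig(X_i).$$

By the arithmetic–geometric mean inequality, $\Lambda_g\ge(1-\rho^2)^n\ge3/4$.

Both $g$ and $g'$ have mean zero, so terms with different $S$ are orthogonal. Also $\|g^{\otimes l}-g'^{\otimes l}\|_{L^2}\le l\rho^{l-1}\|g-g'\|_{L^2}$. Therefore

$$\begin{aligned}
H^2(\mathbb M(Q',\Delta),\mathbb M(Q',\Delta'))
&\le\frac43\|g-g'\|_{L^2}^2\sum_{l\ge2}\binom{2n}l\,l^2\rho^{2l-2}\\
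&\lesssim n^2\rho^2\|g-g'\|_{L^2}^2.
\end{aligned}$$

By (6), $\|g-g'\|_{L^2}^2\lesssim r^2\epsilon^2(u^\top v)^2/D$. The triangle inequality completes the proof. ∎

## D Proof of Theorem 5.4

**Upper bound in (a).** Write $v=\alpha\mathbf 1+u$ with $u\perp\mathbf 1$. Since $\alpha=\bar q^\top v-\bar q^\top u$, we have

$$\|v\|^2\le2m(\bar q^\top v)^2+(2m+1)\|u\|^2.$$

Hence $\bar q\bar q^\top+\Pi\succeq I/(2m+1)$. The last term of $J$ dominates $\frac12K\min\{ns^2,\gamma^2n^2s^4\}\Pi$, and this coefficient is at most $nK$. Thus $\lambda\gtrsim\lambda_*$, and Theorem 5.1 applies with $\delta=1/10$.

**Complexity term in (a).** For uniform $\bar q$ and $\Sigma=s^2\Pi$, we have $\lambda\le\lambda_*$. Theorem 5.3 gives, for every value of $\lambda_*$,

$$\mathfrak R\gtrsim\min\{\gamma,\sqrt{d/\lambda_*}\}.\tag{8}$$

In the range of (a), the minimum is its second entry.

**Remaining terms in (a).** Take paired nodes $q_k$ with uniform mean and covariance $16s^2\Pi$. Take $P_y$ from (6) with $\epsilon=0$. For $0<t\le1/(16m)$ and $a=2mt$, consider three instances.

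- Instance I has label distributions $q_k^{\rm I}=(1-t)q_k+te_1$.
- Instance II has label distributions $(1-t)q_k+te_2$.
- Instance III has label distributions $q_k^{\rm I}+a\,q_k^{\rm I}(1)(e_2-e_1)$ and replaces $P_1$ by $(P_1-aP_2)/(1-a)$.

The last measure is nonnegative because $P_2\le2P_1$. For $|b|\le1/7$, the map $u\mapsto u+bu_1(e_1-e_2)$ preserves $\mathbf 1^\perp$ and has singular values at least $1/2$ there. Consequently all three instances have separation at least $\gamma$ and covariance at least $s^2\Pi$.

Instances I and II have the same labeled data law, and I and III have the same unlabeled data law. The measure $P_1-P_2$ is supported on the $o_j$ and has entries $O(\gamma)$. Hence

$$H^2({\rm I},{\rm II})\lesssim nKt^2\gamma^2,\qquad H^2({\rm I},{\rm III})\lesssim Nt^2\gamma^2.$$

On the points $x_{i,\pm}$, all class-conditionals agree and have total mass $1/2$. In I, the average probability of label 1 exceeds every other by $t$. In II and III, that of label 2 exceeds that of label 1 by at least $t$.

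Suppose a classifier assigns label 1 to a fraction $p$ of these points. Its excess risk is at least $t(1-p)/2$ in I, and at least $tp/2$ in II and III. If either comparison has $H\le1/2$, then on one of its two instances $\mathcal E\ge t/4$ with probability at least $1/4$. Choosing $t$ separately for each comparison gives, for every value of $\lambda_*$,

$$\mathfrak R\gtrsim\min\Big\{1,\frac1{\gamma\sqrt N}+\frac1{\gamma\sqrt{nK}}\Big\}.\tag{9}$$

Together with (8), this proves (a).

**Part (b).** Let $M=m^{2D+m}$ and $\mathcal X=[m]^M$. Let $\mathcal H$ consist of the coordinate maps and the constants. Indexing coordinates by the labelings of $2D+m$ points shows that $\mathcal H$ realizes all such labelings. The sub-Gaussian maximal inequality gives Assumption 5.1 with $d=2\log(2m(M+m))\asymp D$.

Let $\mu$ be uniform on $\mathcal X$, and put $\alpha=\sqrt m\gamma\le1/(16m)$. For $i\in\{1,2\}$ and $j\in[M]$, use randomly swapped paired nodes with

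$$\bar q=\frac1{2m}\mathbf 1+\frac12e_i,\qquad\Sigma=s^2\Pi.$$

Under $P_y$, let the coordinates be independent and uniform, except that coordinate $j$ has law $\frac1m\mathbf 1+\alpha(e_y-\bar q)$. For $v\perp\mathbf 1$, this gives $\|P_v\|_{\mathcal F}\ge\alpha\|v\|_\infty\ge\gamma\|v\|$.

Fix $i$. Let $\Lambda_j$ be the likelihood ratio of the data against the null law, under which all features are i.i.d. from $\mu$. Under the null, the $\Lambda_j$ are independent with mean one.

Each labeled point contributes a factor of at most $1+2m\alpha^2$ to $\mathbb E\Lambda_j^2$, and each unpaired node contributes 1. By the expansion in Lemma C.3, a pair with radius $r$ and $b=m\alpha^2r^2$ contributes

$$\sum_{l\text{ even}}\binom{2n}lb^l\le\cosh(2nb)\le\exp\big(\min\{2nb,2n^2b^2\}\big).$$

Thus $\log\mathbb E\Lambda_j^2\lesssim\gamma^2\lambda_*$, which is at most $D$ when $c$ is small. The uniform mixture over $j$ then has $\chi^2$ divergence at most $e^D/M\le1/4$ from the null. Its total variation distance from the null is at most $1/4$.

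Under the null, there is $i\in\{1,2\}$ such that $\mu(\hat h=i)\le1/2$ with probability at least $1/2$. For this $i$, some $j$, and some fixed swaps, the same event has probability at least $1/4$.

Each $P_y$ is within total variation $\alpha$ of $\mu$. On that event, $\hat h$ therefore has accuracy at most $\frac1{2m}+\frac14+\alpha$. The constant classifier $i$ has accuracy $\frac1{2m}+\frac12$. Hence $\mathcal E\ge1/8$. ∎

**Sample complexity.** Part (a) shows that the three conditions in the abstract suffice. For the class in (b), they are also necessary. Inequality (9) forces the first two. Part (b) forces $\lambda_*\gtrsim d/\gamma^2$, and (8) forces $\lambda_*\gtrsim d/\varepsilon^2$ when $\varepsilon\le c\gamma$. These two bounds together give the third condition.
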